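# Nonparametric graphical models for counts with arbitrary latent intensities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts can be dependent because they interact or because their intensities move together. Graphical methods usually separate the two by assuming few latent factors, or by using replicates or interventions. We show that none of these is needed for unbounded counts. We study pairwise Markov random fields in which every count has its own unknown log-intensity, the node potentials are unknown, and the edge potentials are unknown functions of finite rank. The edge potentials are identifiable whatever the dependence among the intensities, under a tail condition that we show to be sharp. With bounded log-intensities, a bounded-degree graph on $P$ nodes can be recovered from $O(\log P)$ observations. The minimax rate for bounded potentials is $\{\log(n/\log P)\}^{-2}$, up to iterated logarithms. For the arctangent model of Roy and Dunson, an $O(nP^2)$ algorithm attains a much faster rate, whose optimal exponent we determine exactly. This answers their question about graph selection with fixed effects and growing dimension.

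## 1 Introduction

An undirected graphical model for $X=(X_1,\ldots,X_P)$ has nodes $V=\{1,\ldots,P\}$ and an edge set $\mathcal E$. The edge $(j,l)$ is left out when $X_j$ and $X_l$ are independent given the other coordinates. For counts, an edge is usually read as a direct interaction, for instance between two neurons. That reading is in doubt when the underlying intensities vary between observations, since shared variation also creates dependence. The difficulty goes back at least to Feller's (1943) distinction between true and apparent contagion.

Besag (1974) introduced the Poisson auto-model, whose interactions must be negative. Yang et al. (2013) and Inouye et al. (2016) obtained both signs by truncating or transforming the counts. Yang, Ning and Liu (2018) left the node potentials unspecified and kept bilinear interactions. These models have no latent intensities. In the Poisson log-normal model of Aitchison and Ho (1989), by contrast, all dependence comes from the intensities.

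Roy and Dunson (2020) combined both features in their CONGA model, which has bounded interactions and one log-intensity per count. They studied posterior consistency for fixed $P$ and independent random effects. They left open whether the graph can be selected consistently when $P$ grows and the intensities are fixed effects, and how the answer depends on their transformation. This is an extreme incidental parameter problem (Neyman and Scott, 1948), with $nP$ nuisance parameters for $nP$ counts.

Work on graphical models with latent variables restricts either the confounding or the design. Chandrasekaran et al. (2012) and Taeb et al. (2020) assume a small number of latent factors. Tan et al. (2016) and Jin et al. (2020) use replicates, and Zhang and Li (2026) use interventions to learn a directed graph from counts. Shah et al. (2022) allow one observation per unit with unit-specific fields. They treat bounded variables, and their error bounds grow with the metric entropy of the set of fields. In semiparametric exponential family mixtures, Ishwaran (1999) showed that the root-$n$ rate can fail.

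Here the latent intensities may have full dimension and any dependence, there are no replicates, and the form of the potentials is unknown. The main structural assumption is that each edge potential is a finite sum of products of univariate functions. Our central result is that latent intensities cannot imitate such a potential. A quantitative version gives high-dimensional graph selection at a nearly optimal rate.

Several of our tools have precedents. Gassiat et al. (2022) used zeros of entire functions to remove an unknown product factor in deconvolution. Our tail condition parallels Ostrovskii's extension of the Marcinkiewicz theorem (Linnik and Ostrovskii, 1977). Our search over conditioning sets is in the spirit of Bresler et al. (2013). The fast algorithm uses exponentiated gradients (Kivinen and Warmuth, 1997), following the use of multiplicative weights by Klivans and Meka (2017). Chebyshev approximation, moment matching and their duality are familiar from Wu and Yang (2019) and Polyanskiy and Wu (2019).

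Section 2 sets up the model and Section 3 states the results. Section 4 describes the estimators, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 Modeling

Let $\mathbb N=\{0,1,\ldots\}$. A function of two variables has *rank* at most $R$ if it can be written as $\sum_{i=1}^R u_i(x)v_i(y)$. No regularity is required of the factors.

### 2.1 Model

Given log-intensities $\alpha\in\mathbb R^P$, the probability mass function (pmf) on $\mathbb N^P$ is
$$
p_\alpha(x)=\frac1{A(\alpha)}\exp\Big[\sum_j\{\alpha_jx_j+f_j(x_j)\}+\sum_{j<l}f_{jl}(x_j,x_l)\Big].\tag{1}
$$
The potentials are real valued, and we only consider $\alpha$ with $A(\alpha)<\infty$. We normalize so that $f_j(0)=f_{jl}(x,0)=f_{jl}(0,y)=0$. This does not increase ranks, and it gives $A(\alpha)\ge1$. The target is $\mathcal E=\{(j,l):f_{jl}\not\equiv0\}$, the conditional independence graph given $\alpha$.

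The auto-Poisson, sublinear Poisson and square root models all have edge potentials of rank one. So does CONGA, for which
$$
f_j(x)=-\log x!,\qquad f_{jl}(x,y)=-\beta_{jl}F(x)F(y),\qquad F=(\arctan)^\theta .\tag{2}
$$
In general we measure an edge by the norm $\|f\|=\sup_{x,y\ge1}|f(x,y)|/(xy)^2$.

### 2.2 Structure of the effects

We observe $X_1,\ldots,X_n$, where $X_t$ has pmf $p_{\alpha_t}$ given $\alpha_1,X_1,\ldots,\alpha_{t-1},X_{t-1},\alpha_t$. The $\alpha_t$ are unobserved. They may be fixed effects or dependent random effects, and they may react to earlier counts.

For identifiability we consider the mixture $\int p_\alpha\,dG(\alpha)$. We call $G$ *admissible* if each $\alpha_j$ is bounded above and
$$
\lim_{u\to\infty}\frac{\log G(\alpha_j<-u)}{u\log u}=-\infty .\tag{3}
$$
Every compactly supported $G$ is admissible. The dependence among the coordinates of $\alpha$ is unrestricted.

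## 3 Theoretical properties

We begin with identifiability.

**Theorem 1.** *Consider two models of the form (1), each with arbitrary node potentials, edge potentials of finite rank and an admissible mixing distribution. If the two mixtures are equal, then so are all their edge potentials.*

The proof studies the complex zeros of the Laplace transforms of the mixing measures. Finite rank makes the order of a zero or pole of their ratio a continuous function of the second variable. Since this order is an integer, it is constant. The next result shows why the hypotheses are needed.

**Proposition 2.** *For $P=2$, a model with an edge and a model without one can have the same mixture after any one of the following changes.*

1. *Condition (3) is weakened to $G(\alpha_j<-u)\le e^{-cu\log u}$ for large $u$, for any fixed $c>0$.*
2. *The upper bound on the $\alpha_j$ is removed.*
3. *Bounded edge potentials of infinite rank are allowed.*
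4. *The counts are truncated at any finite level.*

Thus avoiding truncation, a design goal of Roy and Dunson, is also what makes it possible to separate interaction from confounding.

We now let $P\ge2$ vary freely with $n$ and put
$$N=n/\log P.$$
Fix $T>0$, $M\ge2$, $s\in[0,1/2]$ and positive integers $d,R$.

*Assumptions*

1. $\alpha_t\in[-T,T]^P$ for all $t$.
2. The graph has degree at most $d$. Each $f_{jl}$ lies in the class $\mathcal F$ of normalized functions of rank at most $R$ with $|f(x,y)|\le M(xy)^s$ for $x,y\ge1$.
3. $|f_j(x)|\le Mx\log(x+1)$, and every coordinate has mean at most $M$ under each $p_{\alpha_t}$.

Bounded potentials correspond to $s=0$ and square root potentials to $s=1/2$. For Poisson node potentials and $s=0$, the means are automatically bounded, because each full conditional is within a constant factor of a Poisson pmf.

**Theorem 3.** *Under Assumptions 1–3, let*
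$$\delta_N=(\log\log N)^{13}(\log N)^{-(2-2s)}.$$
*If $N\ge N_0(T,M,s,d,R)$, the estimator of Section 4.1 satisfies*
$$\max_{j<l}\|\hat f_{jl}-f_{jl}\|\le\delta_N$$
*with probability at least $1-P^{-N^{1/3}}$. On this event it recovers $\mathcal E$ exactly, provided every edge has $\|f_{jl}\|>2\delta_N$.*

For a fixed minimal edge strength, $O(\log P)$ observations therefore suffice, as they do without confounding. The exponent $2-2s$ cannot be improved.

**Theorem 4.** *There are $c,C>0$ such that the following holds for large $N$. Under Assumptions 1–3, consider testing the empty graph against graphs with a single edge satisfying $\|f_{jl}\|\ge c(\log N)^{-(2-2s)}$. The two worst-case error probabilities of any test sum to at least $1-CN^{-1/2}$. This remains true for fixed effects, rank one and known Poisson node potentials.*

Together, the two theorems show that the sample size needed to recover edges of strength $\delta$ is
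$$n=\exp\{\delta^{-1/(2-2s)+o(1)}\}\log P\qquad(\delta\to0).$$

The hard potentials in Theorem 4 are nearly bilinear over the observed counts. The arctangent transformation is far from linear, and it admits a much faster rate with a sharp threshold. Put
$$\rho=\coth(T/2),\qquad \beta_N(\gamma)=N^{-\gamma/\log\log N}.$$

**Theorem 5.** *Fix $\theta,T,W>0$. Consider model (2) under Assumption 1, with $\max_j\sum_{l\ne j}|\beta_{jl}|\le W$. Let $N\to\infty$.*

(a) *If $0<\gamma<\log\rho$, the estimator of Section 4.2 satisfies $\max_{j\ne l}|\hat\beta_{jl}-\beta_{jl}|\le\beta_N(\gamma)/3$ with probability tending to one, uniformly over the model. Thresholding at $\beta_N(\gamma)/2$ then recovers $\mathcal E$ if every edge has $|\beta_{jl}|\ge\beta_N(\gamma)$.*

(b) *If $\gamma>\log\rho$, consider testing the empty graph against a single edge with coefficient $\beta_N(\gamma)$. The smallest achievable sum of worst-case error probabilities tends to one, even for fixed effects.*

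No degree bound is needed here. The critical exponent depends only on the range of the intensities, so a fixed $\theta$ affects only lower-order terms.

## 4 Computation

Neither estimator attempts to estimate the effects.

### 4.1 Unknown potentials

Let $K=\lfloor\log N/(\log\log N)^2\rfloor$. For each pair $j<l$, proceed as follows.

(i) For each $S\subseteq V\setminus\{j,l\}$ with $|S|\le4d$, form the table
$$\hat p_S(x,y)=n^{-1}\#\{t:X_{tj}=x,\ X_{tl}=y,\ X_{tk}=0\text{ for all }k\in S\},\qquad 0\le x,y\le K.$$

(ii) Call $g\in\mathcal F$ *compatible* with $S$ if this table is positive and
$$|\log\hat p_S(x,y)-u(x)-v(y)-g(x,y)-\log m(x,y)|\le e^{-K}\qquad(0\le x,y\le K)$$
for some functions $u,v$ and some $m(x,y)=\int e^{\alpha x+\alpha'y}\,d\mu(\alpha,\alpha')$. Here $\mu$ is a nonzero finite positive measure on $[-T,T]^2$.

(iii) Find $g\in\mathcal F$ and $S$ with $|S|\le2d$ such that $g$ is compatible with every $S'\supseteq S$ of size at most $4d$. Set $\hat f_{jl}=g$, or $\hat f_{jl}=0$ if no such pair exists.

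(iv) Declare an edge if $\|\hat f_{jl}\|>\delta_N$.

This is an exhaustive search involving $O(P^{4d+2})$ tables. Its purpose is to establish the statistical rate.

### 4.2 Arctangent potentials

Choose $\rho_0\in(1,\rho)$ and $\kappa>0$ with $\gamma<(1-2\kappa)\log\rho_0$. Set
$$K=\lfloor(1-2\kappa)\log N/\log\log N\rfloor,\qquad \eta=N^{\kappa-1},\qquad [a,b]=[e^{-T},e^T].$$
Let $\mathcal K$ be the set of pairs $(\lambda,\delta)$ with $\lambda\in[a,b]$ and $|\delta|\le2W(\pi/2)^\theta$. Write $\phi_\delta=(e^{\delta F}-1)/\delta$, with $\phi_0=F$. For a polynomial $Q(u)=\sum_kc_ku^k$, define
$$\Lambda_{\lambda,\delta}(Q)=\sum_kc_k\lambda^k\phi_\delta(k).$$
Choose $Q$ of degree at most $K$ such that
$$
\sup_{[a,b]}|Q|\le\rho_0^{-K},\qquad \min_{(\lambda,\delta)\in\mathcal K}\Lambda_{\lambda,\delta}(Q)\ge1 .\tag{4}
$$
These linear constraints do not involve the data, and Lemma 9 shows that they are feasible for large $K$. The first nearly removes the intensity. The second preserves the sign of an error in the interaction field.

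For each node $j$, let $Z_t=(F(X_{tl}))_{l\ne j}$ and $S_1=0\in\mathbb R^{P-1}$. For $t=1,\ldots,n$:

(i) Set $w_{tl}=-W\sinh(\eta S_{tl})/\sum_{k\ne j}\cosh(\eta S_{tk})$.

(ii) Compute $\psi_t=X_{tj}!\,c_{X_{tj}}\exp\{\langle w_t,Z_t\rangle F(X_{tj})\}$, where $c_k=0$ for $k>K$.

(iii) Update $S_{t+1}=S_t+\psi_tZ_t$.

Return $\hat\beta_{jl}=n^{-1}\sum_tw_{tl}$. Given $Q$, the total cost is $O(nP^2)$ arithmetic operations.

## 5 Discussion

For unbounded counts, finite-rank interactions can be distinguished from bounded latent log-intensities with any dependence structure. The confounding leaves the $\log P$ dependence of the sample size intact. Its cost lies in the dependence on edge strength, and Theorems 4 and 5(b) show that this cost is severe. Any guarantee of a polynomial rate must use further information, such as replicates or structure in the effects.

The results are asymptotic, the constants may be large, and we report no numerical experiments. The estimators use bounds such as $T$ and $R$ as inputs. Theorems 3 and 4 differ by a power of $\log\log N$. It remains open whether unknown potentials can be learned in time polynomial in $P$ with an exponent free of $d$, and whether a posterior distribution attains these rates.

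## Appendix

Constants $c,C>0$ may change between lines and depend only on the fixed parameters. For a function $L$ of two variables, write
$$L^\circ(x,y)=L(x,y)-L(x,0)-L(0,y)+L(0,0).$$
We use the following consequence of the Blaschke condition.

**(U)** A bounded holomorphic function on a right half-plane that has a zero in $[k,k+1)$ for every large integer $k$ vanishes identically.

### Proof of Theorem 1

Fix $j<l$, and index the two models by $i=1,2$. Put
$$m_i(z,w)=\int e^{\alpha_jz+\alpha_lw}A_i(\alpha)^{-1}\,dG_i(\alpha),\qquad L=\log(m_1/m_2)\ \text{ on }[0,\infty)^2 .$$
Equate the two mixtures at points whose other coordinates are zero. This shows that $L$ has finite rank on $\mathbb N^2$ and that $L^\circ=f^{(2)}_{jl}-f^{(1)}_{jl}$ there. We must prove $L^\circ=0$.

Let $T>0$ bound the $\alpha$'s from above. A *section* is a function $\varphi$ obtained from $m_1$ or $m_2$ by fixing one argument in $[0,\infty)$. Since $A_i\ge1$, admissibility makes each section entire and positive on $\mathbb R$, with $|\varphi|+|\varphi'|\le Ce^{T\operatorname{Re}z}$ on $\operatorname{Re}z\ge0$. Condition (3) and the identity $\sup_u\{(\varrho+1)u-cu\log u\}=ce^{(\varrho+1)/c-1}$ give
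$$
\log^+\max_{|z|\le\varrho}|\varphi(z)|=O(e^{\varepsilon\varrho})\quad\text{for every }\varepsilon>0.\tag{5}
$$
The upper bound $T$ and Jensen's inequality give
$$
|L(x,y)|\le C(1+x+y)\qquad(x,y\ge0).\tag{6}
$$

*Step 1: linear relations extend from the integers.* Suppose $h=\sum_{i=1}^qc_i\log\varphi_i$ vanishes on $\mathbb N$, where the $\varphi_i$ are sections and the $c_i$ are real. By Rolle's theorem, the entire function $h'\prod_i\varphi_i$ has a zero in each $(k,k+1)$. After multiplication by $e^{-qTz}$, it is bounded on the right half-plane. By (U), $\sum_ic_i\varphi_i'/\varphi_i\equiv0$ on $\mathbb C$. In particular $h=0$ on $\mathbb R$.

*Step 2: the zeros and poles do not move.* On $\mathbb N$, each row $L(x,\cdot)$ is a linear combination of finitely many fixed rows. Step 1 extends these relations to all $y\ge0$, so $L$ has finite rank on $\mathbb N\times[0,\infty)$. Choose a basis of columns $L(\cdot,y_i)$ and write
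$$L(x,y)=\sum_ic_i(y)L(x,y_i)\qquad(x\in\mathbb N,\ y\ge0).$$
Each $c_i(y)$ is a fixed linear combination of finitely many values $L(x,y)$, so it is continuous. By Step 1 again,
$$\partial_zL(z,y)=\sum_ic_i(y)\,\partial_zL(z,y_i)$$
as meromorphic functions of $z$. Take residues at any $\zeta\in\mathbb C$. The left side gives the order of $m_1(\cdot,y)/m_2(\cdot,y)$ at $\zeta$, which is an integer. The right side is continuous in $y$. Hence this order does not depend on $y$.

*Step 3: growth.* Fix $y\ge0$. By Step 2, the functions $\Phi_1=m_1(\cdot,y)m_2(\cdot,0)$ and $\Phi_2=m_2(\cdot,y)m_1(\cdot,0)$ have the same zeros with multiplicity. Thus $\Phi_1/\Phi_2=e^g$, where $g$ is entire and $g(x)=L(x,y)-L(x,0)$ for $x\ge0$.

By Jensen's formula and (5), the mean of $\big|\log|\Phi_i|\big|$ on $|z|=\varrho$ is $O(e^{\varepsilon\varrho})$. The same holds for $|\operatorname{Re}g|$. The Schwarz integral formula then shows that $g$ has exponential type zero.

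On the right half-plane, the functions $e^{-2Tz}\Phi_i$ are bounded and have the same Blaschke product. Dividing by it gives $Ce^{-g_i}$ with $\operatorname{Re}g_i\ge0$, and $g=g_2-g_1+\text{constant}$. Carathéodory's inequality for functions with nonnegative real part yields $g(1+\mathrm iv)=O(1+v^2)$.

An entire function of exponential type zero with polynomial growth on a line is a polynomial (Boas, 1954, Chapter 6). By (6), $g$ is affine. Hence $L^\circ(x,y)=xL^\circ(1,y)$, and by symmetry $L^\circ(x,y)=xyL^\circ(1,1)$. Applying (6) on the diagonal gives $L^\circ(1,1)=0$. ∎

### Proof of Proposition 2

If $dG\propto A\,d\sigma$, the mixture is proportional to
$$
e^{f_1(x)+f_2(y)+f_{12}(x,y)}\int e^{\alpha_1x+\alpha_2y}\,d\sigma .\tag{7}
$$
Any positive measure $\sigma$ for which (7) is summable defines such a $G$.

1. Take Poisson node potentials and $f_{12}=\kappa(1-e^{-\tau x})(1-e^{-\tau y})$. For independent $\xi,\xi'\sim\text{Poisson}(\kappa)$,
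$$
e^{f_{12}(x,y)}\,\mathbb Ee^{-\tau(\xi x+\xi'y)}=\exp\{\kappa(e^{-\tau(x+y)}-1)\}=\mathbb Ee^{-\tau\xi(x+y)}.\tag{8}
$$
So this edge, with $\sigma$ the law of $-\tau(\xi,\xi')$, matches the empty graph with $\sigma$ the law of $-\tau(\xi,\xi)$. The normalizing constants are bounded on $\alpha\le0$. Also $\Pr(\tau\xi>u)\le(e\kappa\tau/u)^{u/\tau}$ for large $u$, so it suffices to take $\tau<1/c$.

2. Take $f_j(x)=-x^2-\log x!$. The edge $-xy/2$, with $\sigma$ standard bivariate normal of correlation $1/2$, matches the empty graph with correlation zero. Both mixing distributions are mixtures of normals with unit variances and nonnegative means, so (3) holds.

3. The pmf proportional to $(1+e^{-\tau(x+y)})/(x!\,y!)$ is a two-point mixture for the empty graph. It is also of the form (1), with $\alpha=0$ and a nonzero bounded edge potential.

4. Let $\sigma$ be uniform on $[-T,T]^2$, with Laplace transform $m$. The finitely many functions $e^{\alpha_1x+\alpha_2y}$ have an invertible Gram matrix in $L^2(\sigma)$. For any sufficiently small $f_{12}$, the table $e^{f_{12}}m$ is therefore the Laplace transform of $(1+g)\,d\sigma$ for some $g$ with $|g|<1$. ∎

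### Proof of Theorem 3

We first prove a stable version of Theorem 1. Put
$$r=\lfloor K/(\log K)^2\rfloor,\qquad\Omega=\{z\in\mathbb C:|z|<16r\}.$$
Let $\varphi(z)=\int e^{\alpha z}d\mu$ for a probability measure $\mu$ on $[-T,T]$. Then $|\varphi|$ and $|\varphi'|/T$ are at most $e^{T|\operatorname{Re}z|}$, and $\varphi(x)\ge e^{-T|x|}$ on $\mathbb R$. There are no zeros in $|\operatorname{Im}z|\le1/T$, since $\operatorname{Re}\varphi>0$ there. We use two classical estimates, for $\varrho\ge1$.

**(L)** The function $\varphi$ has at most $C\varrho$ zeros $\zeta$ in $|\zeta|\le2\varrho$, and
$$\Big|\frac{\varphi'(z)}{\varphi(z)}-\sum_{|\zeta|\le2\varrho}\frac1{z-\zeta}\Big|\le C\qquad(|z|\le\varrho).$$
This follows from Jensen's formula and Landau's lemma (Titchmarsh, 1986, Section 3.9).

**(C)** For $0<\varepsilon<1$, we have $\log|\varphi(z)|\ge-C\varrho\log(e/\varepsilon)$ on $|z|\le\varrho$, outside discs whose radii sum to at most $4\varepsilon\varrho$. This is Cartan's estimate (Levin, 1964, Chapter I, Theorem 11).

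**Lemma 6.** *Let $h=c_0+\sum_{i=1}^qc_i\log\varphi_i$, with $\varphi_i$ as above, real coefficients, and $|c_i|\le1$ for $i\ge1$. Suppose $|h(k)|\le e^{-\gamma K}$ for $k=0,\ldots,K$, where $0<\gamma\le1$. Then, for large $K$ and with constants depending only on $q,T,\gamma$,*
$$\text{(a)}\ \ \sup_{[0,r]}|h|\le e^{-cK},\qquad\text{(b)}\ \ \int_\Omega|h'|\le CK^{-6},$$
*where the integral is with respect to area.*

*Proof.* Put $b=qT$, $J=\lfloor\gamma K/10\rfloor$ and $a=Je^{-4b-2}$. The entire function $\Theta=e^{-bz}h'\prod_i\varphi_i$ is bounded by $be^{2ba}$ on $\operatorname{Re}z\ge-a$. The mean value theorem gives points $\xi_i\in(2i,2i+1)$, $0\le i<J$, with $|\Theta(\xi_i)|\le2e^{-\gamma K}$.

Let $B(z)=\prod_{i<J}(z-\xi_i)/(z+\xi_i+2a)$, a Blaschke product for this half-plane. Let $B_i$ omit the $i$th factor. Since $|\xi_i-\xi_k|\ge|i-k|$,
$$|B_i(\xi_i)|\ge\frac{i!\,(J-1-i)!}{(6J)^{J-1}}\ge(12e)^{-J}.$$
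Hence the interpolant $I=\sum_i\Theta(\xi_i)B_i/B_i(\xi_i)$ is bounded by $e^{-\gamma K/2}$ on the half-plane. The function $\Theta-I$ vanishes at every $\xi_i$, so the maximum principle gives $|\Theta-I|\le(b+1)e^{2ba}|B|$. For $|z|\le a/2$ and $a\ge2$,
$$|B(z)|\le\prod_{i<J}\Big(1-\frac a{\xi_i+3a/2}\Big)\le\exp\Big(-\frac a2\sum_{i<J}\frac1{i+a}\Big)\le(a/J)^{a/2}=e^{-(2b+1)a}.$$
Because $a\ge cK$ and $r=o(K)$, we conclude that
$$
\Big|h'\prod_i\varphi_i\Big|\le e^{-cK}\quad\text{on }\Omega.\tag{9}
$$
On $[0,r]$ we have $\prod_i\varphi_i\ge e^{-br}$, and integration from zero proves (a).

For (b), apply (C) with $\varrho=16r$ and $\varepsilon=K^{-8}$. Outside a set $\Omega'$ of area at most $C(rK^{-8})^2$, we have $|\prod_i\varphi_i|\ge e^{-Cr\log K}=e^{-o(K)}$. There (9) gives $|h'|\le e^{-cK}$. On $\Omega'$, use (L) and the bound $\int_{\Omega'}|z-\zeta|^{-1}\le2\{\pi\operatorname{area}(\Omega')\}^{1/2}$. The $O(r)$ poles contribute at most $Cr^2K^{-8}$ in total. ∎

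**Lemma 7.** *Let $m_1,m_2$ be Laplace transforms of nonzero finite positive measures on $[-T,T]^2$. Suppose that on $\{0,\ldots,K\}^2$ the function $L=\log(m_1/m_2)$ is entrywise within $2e^{-K}$ of a matrix of rank at most $R'$. Let $L^*$ be the maximum of $|L^\circ|$ on $\{0,\ldots,r\}^2$. Then, for large $K$ and with constants depending only on $T,R'$,*
$$|L^\circ(x,y)|\le Cxy\Big\{\frac{(\log K)^4}{r^2}L^*+K^{-3}\Big\}\qquad(x,y\in\{0,\ldots,r\}).$$

*Proof. Step 1: an approximate linear relation.* From a compact family of vectors in a Euclidean space, choose a basis of its span with maximal volume. By Cramer's rule, every member of the family has coefficients at most one in absolute value in this basis.

Apply this to the rows of the approximating matrix. There are at most $R'$ integers $x_i$, and coefficients $|d_i(x)|\le1$, such that $|L(x,y)-\sum_id_i(x)L(x_i,y)|\le Ce^{-K}$ on the grid. Lemma 6(a) extends this to real $y\in[0,r]$, with error $e^{-cK}$.

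Now apply the same choice to the columns of $\sum_id_i(x)L(x_i,y)$. We obtain at most $R'$ points $y_i\in[0,r]$ and coefficients $|c_i(y)|\le1$ such that
$$h_y(x)=L(x,y)-\sum_ic_i(y)L(x,y_i)$$
is at most $e^{-cK}$ in absolute value for $x=0,\ldots,K$ and $y\in[0,r]$. By Lemma 6(b), $\int_\Omega|h_y'|\le CK^{-6}$.

Let $D_y$ be the signed measure counting the zeros minus the poles of $m_1(\cdot,y)/m_2(\cdot,y)$ in $\Omega$. Its total variation is at most $Cr$. The measures $\tilde D_y=\sum_ic_i(y)D_{y_i}$ are all supported on one set $\mathcal Z$ of at most $Cr$ points.

Call $\chi$ a *test function* if it is real, 1-Lipschitz and zero outside $\Omega$. On $\Omega$ we have the distributional identity $\bar\partial h_y'=\pi(D_y-\tilde D_y)$. Therefore every test function satisfies
$$
\Big|\int\chi\,d(D_y-\tilde D_y)\Big|\le\epsilon:=CK^{-6}.\tag{10}
$$
By Hurwitz's theorem, $\int\chi\,dD_y$ is continuous in $y$.

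*Step 2: the zeros and poles barely move.* Fix a test function $\chi$. Put $n_y(v)=D_y\{\chi>v\}$ for $v>0$ and $n_y(v)=-D_y\{\chi<v\}$ for $v<0$. Define $\tilde n_y$ from $\tilde D_y$ in the same way.

For measurable $|\omega|\le1$, the map $z\mapsto\int_0^{\chi(z)}\omega$ is a test function, and its $D_y$-integral is $\int\omega n_y$. Hence (10) gives $\int|n_y-\tilde n_y|\le\epsilon$. The same identity shows that $J_I(y)=\int_In_y$ is continuous in $y$ for every interval $I$.

The set $\chi(\mathcal Z)\cup\{0\}$ divides $\mathbb R$ into at most $Cr$ open intervals $I$. On each of them $\tilde n_y$ is constant, while $n_y$ is integer valued and bounded by $Cr$. There are three cases.

- If $I$ is unbounded, then $\tilde n_y=0$ on $I$, so $|J_I(y)|\le\epsilon$.
- If $|I|\le4\epsilon$, then $|J_I(y)|\le Cr\epsilon$.
- Otherwise, the constant value of $\tilde n_y$ is within $\epsilon/|I|$ of an integer. Thus $J_I(y)$ is within $2\epsilon$ of a multiple of $|I|$. These closed neighborhoods are disjoint, so continuity gives $|J_I(y)-J_I(0)|\le4\epsilon$.

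Summing over the intervals yields
$$
\Big|\int\chi\,d(D_y-D_0)\Big|\le Cr^2\epsilon\le CK^{-4}\qquad(0\le y\le r).\tag{11}
$$

*Step 3: polynomial approximation.* Let $\vartheta:\mathbb C\to[0,1]$ be 1-Lipschitz, equal to one on $|\zeta|\le8r$ and zero outside $\Omega$. By (L) with $\varrho=8r$,
$$\partial_z\{L(z,y)-L(z,0)\}=\int\frac{\vartheta(\zeta)}{z-\zeta}\,d(D_y-D_0)(\zeta)+H_y(z),$$
where $H_y$ is holomorphic and bounded by $C$ on $|z|\le4r$. Indeed, the terms with weight $1-\vartheta$ number $O(r)$, and each is $O(1/r)$ there.

For real $z=x$, all the zeros satisfy $|x-\zeta|\ge1/T$. We may therefore replace $1/(x-\zeta)$ in the integral by $\overline{(x-\zeta)}/\max(|x-\zeta|,1/T)^2$, which is bounded and Lipschitz. By (11), the integral is $O(K^{-4})$.

Let $\nu=\lceil3\log K\rceil$. The Taylor polynomial of $H_y$ of degree $\nu-1$ has error at most $C4^{-\nu}\le CK^{-4}$ on $[0,r]$. Integrating and taking real parts gives
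$$L^\circ(x,y)=Q_y(x)+O(K^{-3})\qquad(0\le x,y\le r),$$
where $Q_y$ is a polynomial of degree at most $\nu$ with $Q_y(0)=0$.

*Step 4: Markov's inequality.* On $[0,r]$ we have $\sup|Q_y'|\le2\nu^2r^{-1}\sup|Q_y|$. Every point is within $1/2$ of an integer, and $\nu^2/r\to0$. So $\sup|Q_y|$ is at most twice its maximum over the integers, an argument of Ehlich and Zeller (1964). It follows that, for integers $x,y\le r$,
$$|L^\circ(x,y)|\le\frac{4\nu^2x}{r}\max_{x'\in\{0,\ldots,r\}}|L^\circ(x',y)|+CxK^{-3}.$$
Exchanging the two variables gives $|L^\circ(x',y)|\le4\nu^2yL^*/r+CyK^{-3}$. Substitution proves the lemma. ∎

We now prove the theorem. Let
$$\bar p_S(x,y)=n^{-1}\sum_tp_{\alpha_t}(X_j=x,\ X_l=y,\ X_S=0).$$
The Azuma–Hoeffding inequality gives $\Pr\{|\hat p_S(x,y)-\bar p_S(x,y)|>N^{-1/3}\}\le2P^{-2N^{1/3}}$. There are at most $CK^2P^{4d+2}$ cells. For large $N$, all deviations are therefore at most $N^{-1/3}$ with probability at least $1-P^{-N^{1/3}}$. We work on this event.

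Next we bound the cells from below. Let $U=S\cup\{j,l\}$, and let $U^+$ consist of $U$ and its neighbors, so $|U^+|\le C$. By the mean bound, the event $\sum_{k\in U^+}X_k\le2M|U^+|$ has $p_{\alpha_t}$-probability at least $1/2$. On this event, replace the coordinates in $U$ by $(x,y,0)$. This map is at most $C$-to-one. By Assumptions 1–3, it changes the log pmf by at most $CK\log K$. Hence $\bar p_S(x,y)\ge e^{-CK\log K}=N^{-o(1)}$, and
$$|\log\hat p_S-\log\bar p_S|\le e^{-K}$$
for all the tables.

Let $S^*$ be the set of neighbors of $j$ or $l$, excluding $j$ and $l$. If $S\supseteq S^*$, the normalization of the potentials gives
$$\bar p_S(x,y)=e^{f_j(x)+f_l(y)+f_{jl}(x,y)}\;n^{-1}\sum_tp_{\alpha_t}(X_U=0)\,e^{\alpha_{tj}x+\alpha_{tl}y}.$$
So $f_{jl}$ is compatible with every such $S$, and step (iii) has a solution.

Let $(g,S)$ be any solution. Both $g$ and $f_{jl}$ are compatible with $S\cup S^*$. Subtracting the two representations gives Laplace transforms $m_1,m_2$ with
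$$|\log(m_1/m_2)-(g-f_{jl})-u(x)-v(y)|\le2e^{-K}$$
on the grid. Lemma 7 applies with $R'=2R+2$. Moreover $|L^\circ-(g-f_{jl})|\le8e^{-K}$, so $L^*\le Cr^{2s}$. Therefore
$$|g-f_{jl}|(x,y)\le Cxy(\log K)^4r^{2s-2}\qquad(1\le x,y\le r).$$
If $\max(x,y)>r$, then $|g-f_{jl}|(x,y)/(xy)^2\le2Mr^{s-2}$. Since $r\ge c\log N/(\log\log N)^4$,
$$\|g-f_{jl}\|\le C(\log\log N)^{12}(\log N)^{2s-2}\le\delta_N$$
for large $N$. The claim about $\mathcal E$ follows from step (iv). ∎

### Proof of Theorem 4

The following reduction is also used for Theorem 5.

**Lemma 8.** *Let $\Pi_0$ and $\Pi_1$ be mixtures of two-node models, without and with an edge respectively. Suppose $\chi^2(\Pi_1,\Pi_0)\le\varepsilon/N$ for some $\varepsilon\le1$. On $P$ nodes, consider any test of the empty graph against one such edge. Its worst-case error probabilities over fixed effects sum to at least $1-\sqrt\varepsilon$.*

*Proof.* Form $k=\lfloor P/2\rfloor$ disjoint pairs, and let any remaining node be an independent Poisson(1) variable. Under the null, all pairs and observations are independent with law $\Pi_0$. Under the alternative, one uniformly chosen pair has law $\Pi_1$ in every observation. The $k$ likelihood ratios are independent under the null. The $\chi^2$ divergence between the two sample laws is thus
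$$\frac{\{1+\chi^2(\Pi_1,\Pi_0)\}^n-1}{k}\le\frac{P^\varepsilon-1}{k}\le2\varepsilon .$$
Their total variation distance is at most $\sqrt\varepsilon$. Both laws are averages of fixed-effects laws, which proves the claim. ∎

Use the construction (8) with
$$J=\log N,\qquad\tau=T/J,\qquad\kappa=c_0\tau^{-2s},\qquad c_0=\min(1/4,Te^{-2}).$$
Restrict $\xi$ and $\xi'$ to $[0,J]$, so that the effects lie in $[-T,0]$. Since $1-e^{-u}\le u^s$,
$$0\le f_{12}(x,y)\le c_0(xy)^s\le(x+y)/8\qquad(x,y\ge1).$$
Comparison with independent Poisson variables bounds each mean by $e^{1/8}\exp\{2(e^{1/8}-1)\}<2$. Thus Assumptions 1–3 hold. Also $\|f_{12}\|\ge f_{12}(1,1)\ge c\tau^{2-2s}$.

For large $N$ we have $\kappa\le Je^{-2}$, so $\Pr(\xi>J)\le(e\kappa/J)^J\le1/N$. Because $e^{-\tau\xi x}$ is nonincreasing in $\xi$,
$$\mathbb E(e^{-\tau\xi x};\,\xi>J)\le N^{-1}\,\mathbb Ee^{-\tau\xi x}\qquad(x\ge0).$$
The restriction therefore changes each side of (8) by a factor $1+O(1/N)$, uniformly in $x,y$. The resulting mixtures satisfy $\chi^2(\Pi_1,\Pi_0)\le C/N^2$. Apply Lemma 8 with $\varepsilon=C/N$. ∎

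### Proof of Theorem 5

We use the notation of Section 4.2. The function $F$ is holomorphic on $\operatorname{Re}z>0$. On $\operatorname{Re}z\ge1$ we have $\phi_\delta(z)-\phi_\delta(\infty)=O(1/|z|)$, uniformly for bounded $\delta$. By the Paley–Wiener theorem for the Hardy space $H^2$, this difference equals $\int_0^\infty e^{-(z-1)v}k_\delta(v)\,dv$ with $\|k_\delta\|_2\le C$. Substituting $u=e^{-v}$ and adding an atom at one gives signed measures $\mu_\delta$ with
$$
\phi_\delta(k+2)=\int_{[0,1]}u^k\,d\mu_\delta(u)\quad(k\in\mathbb N),\qquad\|\mu_\delta\|_{TV}\le C.\tag{12}
$$
Consequently there is $C_1$ such that, for every polynomial $h$ and all $(\lambda,\delta)\in\mathcal K$,
$$
|\Lambda_{\lambda,\delta}(u^2h)|\le C_1\sup_{[0,b]}|h|.\tag{13}
$$

Let $t_m(u)$ be the Chebyshev polynomial of degree $m$ evaluated at $(a+b-2u)/(b-a)$. Then $|t_m|\le1$ on $[a,b]$. On $[0,a]$ we have $t_m(u)=\{\rho(u)^m+\rho(u)^{-m}\}/2$, where $\rho(u)$ decreases continuously from $\rho(0)=\coth(T/2)=\rho$ to $\rho(a)=1$.

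**Lemma 9.** *For all large $K$, a polynomial of degree at most $K$ satisfies (4).*

*Proof. Step 1.* We claim that for any $u_0\in(0,a)$ and $\varepsilon>0$, there is a polynomial $q$ with $|q|\le\varepsilon$ on $[u_0,b]$ and $\Lambda_{\lambda,\delta}(q)>2$ on $\mathcal K$.

Suppose not. Separation of convex sets in $C(\mathcal K)$ gives a probability measure $\nu$ with $\int\Lambda_{\lambda,\delta}(q)\,d\nu\le2$ whenever $\sup_{[u_0,b]}|q|\le\varepsilon$. By the Riesz theorem, this linear functional of $q$ is represented by a signed measure $\sigma$ on $[u_0,b]$. The entire functions
$$H(z,w)=\int\lambda^z\,\frac{e^{\delta w}-1}{\delta}\,d\nu(\lambda,\delta),\qquad H_0(z)=\int u^z\,d\sigma(u)$$
then satisfy $H(k,F(k))=H_0(k)$ on $\mathbb N$. Both sides are $O(b^{\operatorname{Re}z})$ on $\operatorname{Re}z\ge1$, so (U) extends the identity to the right half-plane. Thus
$$H(\tan w,w^\theta)=H_0(\tan w)\qquad(0<w<\pi/2).$$
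Both sides are holomorphic on $\operatorname{Re}w>0$ with the poles of $\tan$ removed. This set is connected, so the identity holds throughout it. Taking $w=\pi/4$ and $w=5\pi/4$ gives $H(1,(\pi/4)^\theta)=H(1,(5\pi/4)^\theta)$. But $H(1,\cdot)$ is strictly increasing on $\mathbb R$. This proves the claim.

*Step 2.* Choose $\tau\in(0,a)$ with $\rho_1:=\rho(\tau)>\rho_0$. For small $\omega>0$, put $i=\lfloor\omega K\rfloor$, $m=\lfloor(1-2\omega)K/2\rfloor$ and
$$\chi(u)=\int_u^bv^it_m(v)^2\,dv\Big/\int_0^bv^it_m(v)^2\,dv .$$
The denominator is at least $\tau^{i+1}\rho_1^{2m}/\{4(i+1)\}$. On $[0,b]$ we have $0\le\chi\le1$, and
$$\chi\le4(b/\tau)^{i+1}\rho_1^{-2m}\ \text{ on }[a,b],\qquad 1-\chi(u)\le4(u/\tau)^{i+1}(\rho/\rho_1)^K\ \text{ on }[0,b].$$
Fix $\omega$ so small that the first bound is at most $\rho_0^{-K}$ for large $K$. Then fix $u_0<\tau$ with $(u_0/\tau)^\omega\rho/\rho_1<1$. The second bound shows that $(1-\chi)/u^2\to0$ uniformly on $(0,u_0]$.

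Take $q$ from Step 1 with $\varepsilon=\min(1,u_0^2/C_1)$. It does not depend on $K$, so $Q=q\chi$ has degree at most $K$ for large $K$ and meets the first constraint in (4). The polynomial $(q-Q)/u^2$ is bounded by $1/C_1$ on $[0,b]$ for large $K$. By (13), $\Lambda_{\lambda,\delta}(Q)\ge2-1=1$. ∎

*Part (a).* Fix $j$. Write $\beta=(\beta_{jl})_{l\ne j}$, $\delta_t=\langle w_t-\beta,Z_t\rangle$ and $\epsilon=\rho_0^{-K}$. Let $\mathbb E_t$ denote expectation given the past and $\alpha_t$.

Given also $X_{t,-j}$, the count $X_{tj}$ has pmf $\lambda^ke^{-\langle\beta,Z_t\rangle F(k)}/(A\,k!)$, with $\lambda=e^{\alpha_{tj}}$ and $1\le A\le C$. The conditional mean of $\psi_t$ is therefore
$$A^{-1}\sum_kc_k\lambda^ke^{\delta_tF(k)}=A^{-1}\{Q(\lambda)+\delta_t\Lambda_{\lambda,\delta_t}(Q)\}.$$
Since $\|w_t\|_1\le W$, we have $(\lambda,\delta_t)\in\mathcal K$, and (4) gives
$$
\mathbb E_t(\psi_t\delta_t)\ge c\,\mathbb E_t\delta_t^2-\epsilon^2.\tag{14}
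$$
Expanding $Q$ in the $t_m$ shows that $|c_k|\le C^K$. Hence $|\psi_t|$ and $\mathbb E_t\psi_t^2$ are both at most $B=C^KK!\le N^{1-2\kappa+o(1)}$.

The function $\Phi(S)=\log\sum_l\cosh(\eta S_l)$ has gradient $-\eta w_t/W$ at $S_t$. Its second derivative in a direction $v$ is at most $\eta^2\|v\|_\infty^2$. Also $\Phi(S)\ge-\eta\langle S,\beta\rangle/W-\log2$. Telescoping gives
$$\sum_tY_t\le\log(2P),\qquad Y_t=\eta\psi_t\delta_t/W-\eta^2\psi_t^2\|Z_t\|_\infty^2/2 .$$
For large $N$ we have $|Y_t|\le1$ and $\mathbb E_tY_t^2\le C\eta^2B$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$, the process $\exp\sum_t(\mathbb E_tY_t-Y_t-\mathbb E_tY_t^2)$ is a supermartingale. So, with probability at least $1-P^{-N^{\kappa/2}}$,
$$\sum_t(\mathbb E_tY_t-\mathbb E_tY_t^2)\le\log(2P)+N^{\kappa/2}\log P.$$
Combining this with (14) yields
$$n^{-1}\sum_t\mathbb E_t\delta_t^2\le C(\epsilon^2+\eta B+N^{-\kappa/2})\le C\epsilon^2,$$
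because $\epsilon=N^{-o(1)}$.

Given all the other coordinates, $X_{tl}$ takes each of the values 0 and 1 with probability at least $c$. Hence $\mathbb E_t\delta_t^2\ge c\|w_t-\beta\|_\infty^2$. By convexity, $\max_l|\hat\beta_{jl}-\beta_{jl}|\le C\epsilon=o(\beta_N(\gamma))$. A union bound over $j$ completes the proof of (a).

*Part (b).* Now choose $\kappa>0$ with $(1+\kappa)\log\rho<\gamma$. Put $K=\lceil(1+\kappa)\log N/\log\log N\rceil$ and $\beta=\beta_N(\gamma)$. Let $\sigma$ be the arcsine distribution on $[a,b]$, with moments $m(x)$. Its orthonormal polynomials are $e_0=1$ and $e_i=\sqrt2\,t_i$.

Define linear functionals on polynomials by
$$\Gamma_k(u^x)=F(x)^km(x),\qquad\Gamma(u^xv^y)=\{e^{-\beta F(x)F(y)}-1\}m(x)m(y).$$
Then $\Gamma=\sum_{k\ge1}(-\beta)^k\,\Gamma_k\otimes\Gamma_k/k!$.

By (12), $F(x+2)^k$ is the $x$th moment of the $k$-fold multiplicative convolution of $\mu_0$, whose total variation is at most $C^k$. Write $e_i=e_i(0)+e_i'(0)u+u^2h_i$. For $i\le K$, Markov's inequality on $[0,b]$ bounds $|e_i'(0)|$ and $\sup|h_i|$ by $CK^4\rho^i$. As $F(0)=0$, it follows that $|\Gamma_k(e_i)|\le C^kK^4\rho^i$. Thus
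$$g(u,v)=\sum_{i+i'\le K}\Gamma(e_i\otimes e_{i'})\,e_i(u)e_{i'}(v)$$
satisfies $|g|\le C\beta K^{10}\rho^K\to0$ on $[a,b]^2$.

By (7), the arrays
$$q_1(x,y)=\frac{e^{-\beta F(x)F(y)}m(x)m(y)}{x!\,y!},\qquad q_0(x,y)=\frac{\iint u^xv^y(1+g)\,d\sigma\,d\sigma}{x!\,y!}$$
normalize to mixtures $\Pi_1$ and $\Pi_0$, with and without an edge, whose effects lie in $[-T,T]^2$. By orthonormality, $q_0=q_1$ when $x+y\le K$. On the remaining cells their ratio is bounded above and below, and their mass is at most $C^K/K!$. Both total masses are at least one. Therefore
$$\chi^2(\Pi_1,\Pi_0)\le C^K/K!\le N^{-1-\kappa/2}$$
for large $N$, and Lemma 8 completes the proof. ∎

## References

Aitchison, J. and Ho, C. H. (1989). The multivariate Poisson-log normal distribution. *Biometrika* 76, 643–653.

Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *JRSS B* 36, 192–236.

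Boas, R. P. (1954). *Entire Functions*. Academic Press.

Bresler, G., Mossel, E. and Sly, A. (2013). Reconstruction of Markov random fields from samples: some observations and algorithms. *SIAM J. Comput.* 42, 563–578.

Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Latent variable graphical model selection via convex optimization. *Ann. Statist.* 40, 1935–1967.

Ehlich, H. and Zeller, K. (1964). Schwankung von Polynomen zwischen Gitterpunkten. *Math. Z.* 86, 41–44.

Feller, W. (1943). On a general class of "contagious" distributions. *Ann. Math. Statist.* 14, 389–400.

Gassiat, É., Le Corff, S. and Lehéricy, L. (2022). Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 303–323.

Inouye, D. I., Ravikumar, P. and Dhillon, I. S. (2016). Square root graphical models. *ICML*.

Ishwaran, H. (1999). Information in semiparametric mixtures of exponential families. *Ann. Statist.* 27, 159–177.

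Jin, Y., Ning, Y. and Tan, K. M. (2020). Exponential family graphical models: correlated replicates and unmeasured confounders, with applications to fMRI data. arXiv:2012.05158.

Kivinen, J. and Warmuth, M. K. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Inform. Comput.* 132, 1–63.

Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.

Levin, B. Ya. (1964). *Distribution of Zeros of Entire Functions*. AMS.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. AMS.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Roy, A. and Dunson, D. B. (2020). Nonparametric graphical model for counts. *JMLR* 21. arXiv:1901.00886.

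Shah, A., Dwivedi, R., Shah, D. and Wornell, G. W. (2022). On counterfactual inference with unobserved confounding. arXiv:2211.08209.

Taeb, A., Shah, P. and Chandrasekaran, V. (2020). Learning exponential family graphical models with latent variables using regularized conditional likelihood. arXiv:2010.09386.

Tan, K. M., Ning, Y., Witten, D. M. and Liu, H. (2016). Replicates in high dimensions, with applications to latent variable graphical models. *Biometrika* 103, 761–777.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 857–883.

Yang, E., Ravikumar, P., Allen, G. I. and Liu, Z. (2013). On Poisson graphical models. *NeurIPS*.

Yang, Z., Ning, Y. and Liu, H. (2018). On semiparametric exponential family graphical models. *JMLR* 19.

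Zhang, Y. and Li, H. (2026). Causal network discovery from interventional count data with latent linear DAGs. arXiv:2603.25838.
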